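# A Sharp Uncertainty Radius for the Continuity of Robust Nash Equilibria in Two-Person Quadratic Games with Safe Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-person games with strongly convex quadratic costs in which each player guards against a Euclidean ball of errors, of radius $\rho$, in the opponent's strategy. Suppose that each player has a safe strategy, whose cost does not depend on the opponent. Let $\gamma$ bound the cost gradients at the safe profile, divided by the moduli of convexity. We show that, for $\rho>2\gamma/\sqrt3$, there is exactly one robust Nash equilibrium in which both players stay within $\rho$ of their safe strategies. It is locally Lipschitzian in $\rho$, and best responses started at the safe profile converge to it linearly. The estimates involve neither the dimension nor the norms of the interaction matrices, and the constant $2/\sqrt3$ is optimal. For mixed-strategy games with safe pure strategies and $\gamma\le1$, the optimal constant is $1$, and it also separates polynomial-time solvability from PPAD-hardness. The proofs rest on a contraction property of robust best responses in the Thompson metric of the second-order cone.

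## 1. Introduction

Our subject is the robust two-person game in which Player $i$, whose opponent is always denoted by $j$, solves

$$
\begin{aligned}
&\underset{x^i\in S_i}{\text{minimize}}\quad \max_{\delta\in D_j} f_i(x^i,x^j+\delta),\\
&f_i(x^i,x^j):=\tfrac12\langle x^i,A_{ii}x^i\rangle+\langle q^i,x^i\rangle+\langle x^i,A_{ij}x^j\rangle .
\end{aligned}\tag{1}
$$

Here $S_i\subset\mathbf R^{m_i}$ is nonempty, closed, and convex, $V_i$ is the subspace parallel to its affine hull, and $D_i:=\{\delta\in V_i\mid\|\delta\|\le\rho_i\}$ with $\rho_i>0$. We take $A_{ii}$ symmetric and assume throughout that, for some $\mu_i>0$,

$$
\langle \xi,A_{ii}\xi\rangle\ge\mu_i\|\xi\|^2\qquad(\xi\in V_i).\tag{2}
$$

The interaction matrices $A_{12}$ and $A_{21}$ are arbitrary. A pair solving both problems is a *robust Nash equilibrium*, or simply an equilibrium. We speak of a *mixed-strategy game* when $S_1$ and $S_2$ are standard simplices.

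Robust equilibria were introduced by Hayashi et al. [2] and by Aghassi and Bertsimas [3]. For mixed-strategy games, (1) can be written as a second-order cone complementarity problem [4]. Narushima et al. [1, Section 5] solved this problem by their smoothing Newton method and observed on an example that the equilibrium changes gradually with the radii. The nominal game in that example is strongly monotone. We ask what remains of the observation without monotonicity: *starting from large radii, how far down can the equilibrium be followed continuously, however strongly the players interact?*

Several earlier results are related to this question. Nishimura et al. [4] proved uniqueness under monotonicity-type assumptions on the costs, which do not weaken as the radii $\rho_i$ grow. Crespi et al. [5] exhibited multiple equilibria in robust Cournot games. Lanzetti et al. [6] used Wasserstein balls around the opponents' strategies. They proved membership in PPAD for finite games and described a regularizing effect in quadratic games. The closest works in spirit are those of Mazumdar et al. [7] and Zhang and Mazumdar [8], who obtained payoff-independent conditions for tractability and uniqueness of risk-averse quantal response equilibria. In their model, deviations from the opponent's strategy are penalized, and the analysis uses the convexity and monotonicity that the penalties give to an enlarged game. In (1), deviations are bounded instead, and the game may remain nonmonotone at every radius (Remark 14).

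Our answer has two parts. For this summary, let $\rho_1=\rho_2=\rho$, suppose that both players have safe strategies, and let $\gamma$ be as in Definition 1.

(i) For $\rho>2\gamma/\sqrt3$, there is exactly one equilibrium in which each player is within $\rho$ of the safe strategy, and it is locally Lipschitzian in $\rho$ (Theorems 8 and 10). There is no other equilibrium if, for instance, one of the strategy sets lies within $\rho$ of its safe strategy. For any smaller constant, a jump can be unavoidable, already with three pure strategies per player (Theorem 13).

(ii) For mixed-strategy games with safe pure strategies and $\gamma\le1$, the optimal constant is $1$. For fixed $\kappa>0$, approximating an equilibrium of such games with $\rho\ge\kappa\gamma$ takes polynomial time if $\kappa>1$ and is PPAD-hard if $\kappa<1$ (Theorem 17).

Games without safe strategies are covered by a larger explicit radius, which we do not claim to be optimal (Corollary 9).

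Our tool is the metric of Thompson [9]. Proving contraction in this metric by infinitesimal estimates is an established technique; see Nussbaum [10] and, for Riccati flows, Gaubert and Qu [11]. The new step is the estimate for robust best responses in Proposition 5.

Section 2 collects definitions and facts on the Thompson metric. Section 3 treats the best response of one player. Section 4 gives an algorithm and the positive results, and Section 5 shows that the constants are sharp.

We use the following notation. The Euclidean norm is $\|\cdot\|$, the orthogonal projection onto $V_i$ is $\Pi_i$, the vector of ones is $\hat e$, and $t_+:=\max\{t,0\}$. The normal cone of a convex set $X$ at $x$ is $N_X(x)$. For a Euclidean space $V$ that is clear from the context, $\mathcal K:=\{(\rho,y)\in\mathbf R\times V\mid\rho\ge\|y\|\}$ is the second-order cone, and $z\preceq z'$ means $z'-z\in\mathcal K$. A dot denotes differentiation in $\tau$.

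## 2. Some Preliminaries

The objective function in (1) equals

$$
f_i(x^i,x^j)+\rho_j\|\Pi_jA_{ij}^\top x^i\|.\tag{3}
$$

By (2), it has a unique minimizer on $S_i$, called the *best response*. An *$\varepsilon$-equilibrium* is a profile at which each player's cost (3) is within $\varepsilon$ of its minimum over $S_i$.

**Definition 1.** Fix a *reference profile* $(o^1,o^2)\in S_1\times S_2$, and put

$$
\gamma_i:=\frac{\|\Pi_i(A_{ii}o^i+q^i+A_{ij}o^j)\|}{\mu_i},\qquad
\beta_i:=\frac{\|\Pi_jA_{ij}^\top o^i\|}{\mu_i},\tag{4}
$$

$\gamma:=\max_i\gamma_i$, and $\beta:=\max_i\beta_i$.

(a) The strategy $o^i$ is *safe* if $\beta_i=0$, that is, if $f_i(o^i,\cdot)$ is constant on $S_j$.

(b) The set $S_i$ is *conic at $o^i$* if some closed convex cone $C$ satisfies $\{\xi\in C\mid\|\xi\|\le\gamma_i\}\subset S_i-o^i\subset C$.

(c) An equilibrium is *anchored* if $\|x^i-o^i\|\le\rho_i$ for $i=1,2$.

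Thus an equilibrium is anchored when each player regards the opponent's reference strategy as possible. Producing nothing is a safe strategy in a Cournot game. The uniform strategy is safe in a mixed-strategy game if $A_{ij}$ has equal column sums. A standard simplex is conic at any vertex if $\gamma_i\le1$, because a tangent vector of norm at most $1$ decreases the coordinate of that vertex by at most $1$.

The *Thompson metric* on $\operatorname{int}\mathcal K$ is

$$
d(z,z'):=\min\{T\ge0\mid e^{-T}z\preceq z'\preceq e^Tz\}.\tag{5}
$$

It is a metric and induces the usual topology [9, 10].

**Lemma 2.** *The following estimates hold.*

(a) *If $\|y\|,\|y'\|\le r<\rho$, then $d((\rho,y),(\rho,y'))\le\log(1+\|y-y'\|/(\rho-r))$.*

(b) *If $0<\rho\le\rho'$ and $\|y\|\le\lambda\rho$ with $\lambda<1$, then $d((\rho,y),(\rho',y))\le(1-\lambda)^{-1}\log(\rho'/\rho)$.*

*Proof.* For $\delta\ge0$, we have $(\delta,0)\preceq\delta(\rho-\|y\|)^{-1}(\rho,y)$. Together with $(\rho,y')\preceq(\rho,y)+(\|y-y'\|,0)$ and symmetry, this gives (a). It also bounds the distance in (b) by $\int_\rho^{\rho'}(t-\|y\|)^{-1}dt$, where $t-\|y\|\ge(1-\lambda)t$. □

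We also need the following standard geodesic (cf. [10]).

**Lemma 3.** *Let $z=(\rho,y)$ and $z'=(\rho',y')$ lie in $\operatorname{int}\mathcal K$, and let $T:=d(z,z')>0$. Then*

$$
z(\tau):=\frac{\sinh(T-\tau)\,z+\sinh(\tau)\,z'}{\sinh T}\qquad(0\le\tau\le T)\tag{6}
$$

*joins $z$ to $z'$ in $\operatorname{int}\mathcal K$. It satisfies $z(\tau)\pm\dot z(\tau)\in\mathcal K$, and its first component is at most $\max\{\rho,\rho'\}$.*

*Proof.* The two coefficients in (6) are nonnegative, and their sum lies in $(0,1]$. The vectors $z(\tau)\pm\dot z(\tau)$ are positive multiples of $z'-e^{-T}z$ and $e^Tz-z'$, respectively. □

## 3. Robust Best Response and Its Properties

In this section, we regard the radius and the opponent's strategy together as one point of $\mathcal K$. Section 3.1 estimates the derivative of the best response with respect to this point, and Section 3.2 integrates the estimate.

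### 3.1. A Differential Estimate

Let $X$ be a closed convex set containing $0$, let $B$ be a linear map, and let $b$ and $c$ be vectors. For $z=(\rho,y)$ with $\rho\ge0$, let $x(z)$ be the solution of

$$
\underset{x\in X}{\text{minimize}}\quad\Phi(x,z):=\tfrac12\|x\|^2-\langle c,x\rangle+\langle y,u\rangle+\rho\|u\|,\qquad u:=b+Bx.\tag{7}
$$

At $x=x(z)$, the optimality condition is

$$
h:=c-x=B^\top p+n,\qquad p=y+\rho\hat u,\qquad n\in N_X(x),\tag{8}
$$

where $\hat u$ is a subgradient of the norm at $u$. We put

$$
w:=\langle x,h\rangle,\qquad W:=\langle p,u\rangle=\langle y,u\rangle+\rho\|u\|,
$$

and note that

$$
\|c\|^2=\|x\|^2+2w+\|h\|^2.\tag{9}
$$

**Lemma 4.** *The map $z\mapsto x(z)$ is Lipschitzian, and the following statements hold at $x=x(z)$.*

(a) *If $z\in\mathcal K$, then $0\le W\le w+2\rho\|b\|$ and $\|x\|^2\le\|c\|^2+4\rho\|b\|$.*

(b) *If $b=0$ and $\langle y,u\rangle\ge0$, then $\|x\|\le\|c\|$.*

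*Proof.* Adding the two strong convexity inequalities for $x=x(z)$ and $x'=x(z')$ gives

$$
\|x-x'\|^2\le(|\rho-\rho'|+\|y-y'\|)\,\|B(x-x')\|,
$$

so the map is Lipschitzian. Since $0\in X$, we have $\langle n,x\rangle\ge0$, and (8) yields $w\ge W-\langle p,b\rangle$. If $z\in\mathcal K$, then $W\ge0$ and $\|p\|\le2\rho$. Under the assumptions of (b), $w\ge W\ge0$. Both statements now follow from (9). □

The Lipschitz constant just obtained depends on $B$. The next estimate does not.

**Proposition 5.** *Let $z(\tau)=(\rho(\tau),y(\tau))$ be a continuously differentiable curve in $\operatorname{int}\mathcal K$ with $z\pm\dot z\in\mathcal K$ and $\rho(\tau)\le\bar\rho$. Then $x(\tau):=x(z(\tau))$ satisfies, for almost every $\tau$,*

$$
\|x\pm\dot x\|^2\le\tfrac43\|c\|^2+8\bar\rho\|b\|.\tag{10}
$$

*If $b=0$ and $X$ is a cone, the right-hand side can be replaced by $\|c\|^2$.*

*Proof.* By Lemma 4, $x(\tau)$ is differentiable almost everywhere. Whenever $u(\tau)=0$, the point $x(\tau)$ is the projection of $c$ onto $\{x\in X\mid b+Bx=0\}$, which does not depend on $\tau$. Hence $\dot x=0$ at almost every such $\tau$, and Lemma 4(a) gives both bounds there.

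Now fix a point of differentiability with $u\ne0$. Then $\hat u=u/\|u\|$, $p$, and $n$ are differentiable at this point. Put

$$
\nu:=(1,\hat u)\in\mathcal K,\qquad P:=\langle z,\nu\rangle>0,\qquad s:=-\frac{\langle\dot z,\nu\rangle}{P}.
$$

We have $W=P\|u\|$. Since $\langle z\pm\dot z,\nu\rangle=(1\mp s)P\ge0$, we also have $|s|\le1$. We first show that

$$
\|\dot x\|^2-s\langle h,\dot x\rangle\le\tfrac12(1-s^2)W.\tag{11}
$$

The vector $e^{s(\tau'-\tau)}n(\tau')$ belongs to $N_X(x(\tau'))$. Monotonicity of the normal cone therefore gives $\langle\dot n+sn,\dot x\rangle\ge0$, which by (8) means

$$
\|\dot x\|^2-s\langle h,\dot x\rangle\le-\langle\dot p+sp,\dot u\rangle.\tag{12}
$$

Let the subscript $\perp$ denote the component orthogonal to $\hat u$. The component of $\dot p+sp$ along $\hat u$ is $\langle\dot z+sz,\nu\rangle$, which vanishes by the choice of $s$. Hence

$$
\dot p+sp=v+\frac{\rho}{\|u\|}\dot u_\perp,\qquad v:=(\dot y+sy)_\perp .
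$$

Completing the square in $\dot u_\perp$, we obtain

$$
-\langle\dot p+sp,\dot u\rangle\le\frac{\|u\|\,\|v\|^2}{4\rho}.\tag{13}
$$

Write $z\pm\dot z=(\rho^\pm,y^\pm)$. These vectors lie in $\mathcal K$, so

$$
\|y^\pm_\perp\|^2\le(\rho^\pm)^2-\langle y^\pm,\hat u\rangle^2\le2\rho^\pm(1\mp s)P.
$$

Moreover, $2v=(1+s)y^+_\perp-(1-s)y^-_\perp$ and $\rho^++\rho^-=2\rho$. By the Cauchy–Schwarz inequality,

$$
4\|v\|^2\le2\left[(1+s)\|y^+_\perp\|^2+(1-s)\|y^-_\perp\|^2\right]\le8\rho P(1-s^2).\tag{14}
$$

Inequalities (12)–(14) prove (11).

Next, put $r:=\dot x-sh/2$ and $\omega:=2\bar\rho\|b\|$. By (11),

$$
\|r\|^2\le\tfrac14s^2\|h\|^2+\tfrac12(1-s^2)W.
$$

We use the inequality $\frac34\|v_1+v_2\|^2\le\|v_1\|^2+3\|v_2\|^2$, the bound $0\le W\le w+\omega$, and $\pm s+\frac32(1-s^2)\le2$. They give

$$
\begin{aligned}
\tfrac34\|x\pm\dot x\|^2&\le\|x\pm sh/2\|^2+3\|r\|^2\\
&\le\|x\|^2+s^2\|h\|^2\pm sw+\tfrac32(1-s^2)W\\
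&\le\|x\|^2+\|h\|^2+\left(\pm s+\tfrac32(1-s^2)\right)(w+\omega)+\omega\\
&\le\|x\|^2+\|h\|^2+2w+3\omega .
\end{aligned}
$$

In view of (9), this is (10).

Finally, suppose that $b=0$ and $X$ is a cone. Then $\langle n,x\rangle=0$, so $W=w$ and the optimal value of (7) is $-\|x\|^2/2$. The function

$$
\tau'\mapsto\Phi(x(\tau),z(\tau'))+\tfrac12\|x(\tau')\|^2
$$

is thus nonnegative and vanishes at $\tau$. Its derivative at $\tau$ is zero, that is, $\langle x,\dot x\rangle=sw$. From (11) and $2s\langle h,\dot x\rangle\le s^2\|h\|^2+\|\dot x\|^2$, we get $\|\dot x\|^2\le s^2\|h\|^2+(1-s^2)w$. Since $w\ge0$ and $2|s|+1-s^2\le2$, it follows that

$$
\|x\pm\dot x\|^2\le\|x\|^2+(2|s|+1-s^2)w+\|h\|^2\le\|c\|^2.\qquad\square
$$

### 3.2. Contraction in the Thompson Metric

We return to game (1) and define

$$
R_i(\rho):=\begin{cases}\gamma_i&\text{if $o^i$ is safe and $S_i$ is conic at $o^i$},\\[2pt]
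\left(\frac43\gamma_i^2+8\beta_i\rho\right)^{1/2}&\text{otherwise}.\end{cases}\tag{15}
$$

For $z=(\rho,y)\in\mathcal K\subset\mathbf R\times V_j$, let $o^i+\xi^i(z)$ be the minimizer of (3) with $\rho_j=\rho$ and $x^j=o^j+y$.

**Theorem 6.** *Let $z,z'\in\mathcal K$ have first components at most $\bar\rho$, and put $R:=R_i(\bar\rho)$. Then $\|\xi^i(z)\|\le R$. If $z,z'\in\operatorname{int}\mathcal K$, then, for every $\sigma>R$,*

$$
\|\xi^i(z)-\xi^i(z')\|\le R\,d(z,z'),\tag{16}
$$

$$
d\big((\sigma,\xi^i(z)),(\sigma,\xi^i(z'))\big)\le\frac R\sigma\,d(z,z').\tag{17}
$$

*Proof.* Let $Q$ be the restriction of $\Pi_iA_{ii}/\mu_i$ to $V_i$. By (2), $Q^{-1/2}$ does not increase norms. Divide (3) by $\mu_i$ and substitute $x=Q^{1/2}(x^i-o^i)$. Up to a constant, the result is (7) with $\|c\|\le\gamma_i$ and $\|b\|=\beta_i$.

Suppose that $o^i$ is safe and $S_i$ is conic at $o^i$, with a cone $C$ that we may take inside $V_i$. By Lemma 4(a), the minimizer over $o^i+C$ lies within $\gamma_i$ of $o^i$, and hence in $S_i$. In this case, we may therefore take $X$ to be a cone.

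Lemma 4(a) now gives $\|\xi^i(z)\|\le R$ in both cases of (15). For the remaining claims, we may assume $R>0$ and $T:=d(z,z')>0$. Let $\xi(\tau):=\xi^i(z(\tau))$ along the curve (6). This function is Lipschitzian, and Proposition 5 gives $\|\dot\xi\pm\xi\|\le R$ almost everywhere. By convexity,

$$
\|\dot\xi+\lambda\xi\|\le R\qquad(|\lambda|\le1).
$$

Taking $\lambda=0$ gives (16). Taking $\lambda=R/\sigma$ and integrating the derivative of $e^{\lambda\tau}\xi(\tau)$ gives

$$
\|e^{\lambda T}\xi(T)-\xi(0)\|\le\sigma(e^{\lambda T}-1).
$$

This says that $(\sigma,\xi(0))\preceq e^{\lambda T}(\sigma,\xi(T))$. Exchanging $z$ and $z'$ completes the proof of (17). □

## 4. Best Response Method and Behavior of the Equilibrium

### 4.1. Algorithm

We analyze the simplest possible iteration.

**Algorithm 7.**

*Step 0.* Set $x^{i,(0)}:=o^i$ for $i=1,2$, and $k:=0$.

*Step 1.* For $i=1,2$, let $x^{i,(k+1)}$ be the best response to $x^{j,(k)}$.

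*Step 2.* Increase $k$ by one and return to Step 1.

For mixed-strategy games, Step 1 consists of two second-order cone programs. We impose the following condition on the radii.

**Assumption 1.** There is $\lambda\in(0,1)$ such that $R_i:=R_i(\rho_j)\le\lambda\rho_i$ for $i=1,2$.

If both reference strategies are safe, Assumption 1 holds whenever $\rho_i>2\gamma_i/\sqrt3$ for $i=1,2$. If both strategy sets are also conic at them, $\rho_i>\gamma_i$ suffices.

### 4.2. Uniqueness and Linear Convergence

**Theorem 8.** *Suppose that Assumption 1 holds.*

(a) *Game (1) has exactly one anchored equilibrium $(x^{*1},x^{*2})$.*

(b) *The iterates of Algorithm 7 satisfy*

$$
\|x^{i,(k+1)}-x^{*i}\|\le R_i\,\lambda^k\log\frac1{1-\lambda}.\tag{18}
$$

(c) *There is no other equilibrium if, for at least one player $i$, either*

- *$S_i$ lies within distance $\rho_i$ of $o^i$, or*
- *$o^i$ is safe and $\langle x^i-o^i,A_{ij}(x^j-o^j)\rangle\ge0$ on $S_1\times S_2$.*

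*Proof.* Let $\Omega_i:=\{x^i\in S_i\mid\|x^i-o^i\|\le R_i\}$, and equip $\Omega:=\Omega_1\times\Omega_2$ with the metric

$$
\hat d(x,x'):=\max_i d\big((\rho_i,x^i-o^i),(\rho_i,x'^i-o^i)\big).\tag{19}
$$

Since $R_i<\rho_i$, this is a nonempty compact metric space. By Theorem 6, every anchored equilibrium lies in $\Omega$, and the best response map is a $\lambda$-contraction of $\Omega$ into itself. Banach's fixed point theorem gives (a).

Lemma 2(a) yields $\hat d(x^{(0)},x^*)\le\log(1/(1-\lambda))$. Contraction and (16) then give (b).

For (c), take any equilibrium $(x^1,x^2)$. Under the first condition, $\|x^i-o^i\|\le\rho_i$ is automatic. Under the second, Lemma 4(b) gives $\|x^i-o^i\|\le\gamma_i<\rho_i$. In both cases, Theorem 6 implies $\|x^j-o^j\|\le R_j<\rho_j$, so the equilibrium is anchored. □

The second condition in (c) covers Cournot and congestion models with $0\in S_i\subset\mathbf R_+^{m_i}$, $o^i=0$, and entrywise nonnegative interaction matrices. The first condition gives the following statement, for which no safe strategy is needed.

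**Corollary 9.** *Consider any mixed-strategy game satisfying (2), with any reference profile. If $\rho_1=\rho_2=\rho\ge\sqrt2$ and*

$$
\rho>\frac2{\sqrt3}\gamma+8\beta,
$$

*then the equilibrium is unique. If the reference strategies are uniform, $\rho\ge\sqrt2$ can be relaxed to $\rho\ge1$.*

*Proof.* We have $\rho^2>\frac43\gamma^2+8\beta\rho$, so Assumption 1 holds. A standard simplex has diameter at most $\sqrt2$ and circumradius less than $1$. Hence Theorem 8(c) applies. □

### 4.3. Dependence on the Radii and Computational Cost

**Theorem 10.** *Let $(\rho_1,\rho_2)$ and $(\rho_1',\rho_2')$ be two pairs of radii. Suppose that, for some $\lambda\in(0,1)$,*

$$
\bar R_i:=R_i(\max\{\rho_j,\rho_j'\})\le\lambda\min\{\rho_i,\rho_i'\}\qquad(i=1,2).
$$

*Then the corresponding anchored equilibria $x$ and $x'$ satisfy*

$$
\|x^i-x'^i\|\le\frac{\bar R_i}{(1-\lambda)^2}\max_{l=1,2}\left|\log\frac{\rho_l'}{\rho_l}\right|.\tag{20}
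$$

*In particular, the anchored equilibrium is locally Lipschitzian on the open set of radii satisfying Assumption 1.*

*Proof.* Let $E$ be the maximum in (20), and put $z_i:=(\rho_i,x^i-o^i)$, $z_i':=(\rho_i',x'^i-o^i)$, and $T:=\max_i d(z_i,z_i')$. Insert the point $(\rho_i,x'^i-o^i)$ between $z_i$ and $z_i'$. By (17) and Lemma 2(b),

$$
T\le\lambda T+\frac E{1-\lambda}.
$$

Thus $T\le E/(1-\lambda)^2$, and (16) gives (20). □

**Corollary 11.** *Consider mixed-strategy games satisfying Assumption 1 whose data, reference profile, and $\lambda$ are given and rational. A profile within distance $\varepsilon\in(0,1)$ of the anchored equilibrium can be computed in time polynomial in the input size, $\log(1/\varepsilon)$, and $1/(1-\lambda)$. The same holds for an $\varepsilon$-equilibrium.*

*Proof.* Put $\underline\rho:=\min_i\rho_i$, and let $0<\delta\le(1-\lambda)\underline\rho/2$. By strong convexity, the ellipsoid method [12] finds a point of $S_i$ within $\delta$ of a best response in time polynomial in the size of the data and $\log(1/\delta)$. We take this point on a fixed rational grid, so that encoding lengths do not grow.

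Run Algorithm 7 with these approximate responses. By Theorem 6, the iterates stay within $(1+\lambda)\rho_i/2$ of $o^i$, where (19) is still defined. By (17) and Lemma 2(a),

$$
\hat d(x^{(k+1)},x^*)\le\lambda\,\hat d(x^{(k)},x^*)+\frac{2\delta}{(1-\lambda)\underline\rho}.
$$

Hence (18) holds with the additional term $\delta+2R_i\delta/((1-\lambda)^2\underline\rho)$. This proves the first claim. The second follows because the costs (3) have Lipschitz constants of polynomial encoding length. □

## 5. Sharpness of the Constants

In this section, $\rho_1=\rho_2=\rho$. We describe mixed-strategy games in coordinates centered at the reference profile.

*Remark 12.* Let $\xi=x^i-o^i$, $\eta=x^j-o^j$, and $c\in V_i$. Up to a constant, the cost

$$
\tfrac12\|\xi-c\|^2+\langle\xi,H\eta\rangle\tag{21}
$$

has the form (1) with $A_{ii}=I$, $q^i=-o^i-c$, and $A_{ij}=G_i^\top HG_j$, where $G_i:=I-o^i\hat e^\top$. Since $G_io^i=0$, the strategy $o^i$ is safe, and $\gamma_i=\|c\|$ with $\mu_i=1$. The linear term can be absorbed by adding $q^i\hat e^\top$ to $A_{ij}$. The games in Theorems 13 and 17 therefore belong to the model of [1, (111)–(112)].

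### 5.1. Jumps of the Equilibrium

**Theorem 13.** *Let $0<\kappa<2/\sqrt3$. There are a mixed-strategy game with $m_1=m_2=3$, safe reference strategies, and $\gamma>0$, and a number $\rho^*>\kappa\gamma$, such that*

(a) *for all $\rho>\rho^*$ sufficiently close to $\rho^*$, there are at least two anchored equilibria;*

(b) *no continuous map on $(\kappa\gamma,\infty)$ assigns to every $\rho$ an equilibrium with radius $\rho$.*

*For $0<\kappa<1$, the same holds with $m_1=m_2=2$, safe pure strategies, and $\gamma=1$.*

*Proof.* Let both players choose from the equilateral triangle

$$
X:=\operatorname{conv}\{(-1,1),(1,1),(0,1-\sqrt3)\},
$$

with reference point $0\in X$. Dividing the strategies, $c$, and $\rho$ by $\sqrt2$ makes $X$ congruent to the standard simplex. It rescales the equilibria of a game of type (21) and preserves $\rho/\gamma$. It therefore suffices to work on $X$.

Put $r:=1/\sqrt2$ and

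$$
c:=(2r,\tfrac12+\epsilon),\qquad a:=(1,-r),\qquad v:=\frac{(\sqrt2,1)}{\sqrt3},\qquad\hat x:=(r,1).
$$

Since $\gamma=\|c\|\to3/2$ as $\epsilon\to0$, we can choose $\epsilon>0$ and $\rho^*\in(3/2,\sqrt3)$ with $\rho^*>\kappa\gamma$. Set

$$
\alpha:=\frac r{\rho^*-2/\sqrt3},\qquad L:=\alpha\sqrt{2/3}=\frac1{\sqrt3\rho^*-2}>1.
$$

A player who chooses $x$ against $y$ has nominal cost $\frac12\|x-c\|^2-\alpha\langle a,x\rangle\langle v,y\rangle$. The robust cost is then

$$
\tfrac12\|x-c\|^2+\max\{P_+\langle a,x\rangle,\,P_-\langle a,x\rangle\},\qquad P_\pm:=\alpha(\pm\rho-\langle v,y\rangle).
$$

We have $\langle a,\hat x\rangle=0$ and $\langle v,\hat x\rangle=2/\sqrt3$. Hence $P_-<0$ for $y$ near $\hat x$, and $P_+=r$ at $(\rho,y)=(\rho^*,\hat x)$. Moreover, for every $\delta$,

$$
c-\big(\hat x+(\delta,0)\big)=(r-\delta)a+(0,\epsilon-r\delta).\tag{22}
$$

For small $\delta\ge0$, the last vector in (22) is normal to $X$ at $\hat x+(\delta,0)$. Let $y$ be near $\hat x$. By (22), the best response is $\hat x$ whenever $P_+\ge r$, and it is $\hat x+(r-P_+,0)$ when $P_+$ is slightly smaller than $r$.

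Thus, for $\rho$ near $\rho^*$, the equilibria near $(\hat x,\hat x)$ are exactly the profiles $x^i=\hat x+(\delta_i,0)$ with small $\delta_1,\delta_2$ satisfying

$$
\delta_i=\big(L\delta_j+\alpha(\rho^*-\rho)\big)_+\qquad(i=1,2).\tag{23}
$$

For $\rho>\rho^*$, system (23) has the solutions $\delta_1=\delta_2=0$ and $\delta_1=\delta_2=\alpha(\rho-\rho^*)/(L-1)$. Both equilibria are anchored, since $X$ lies within $\sqrt2$ of $0$. This proves (a). For $\rho<\rho^*$, system (23) has no solution, because $L>1$.

Suppose that a continuous selection as in (b) exists. The profile $(\hat x,\hat x)$ is an equilibrium for every $\rho\ge\rho^*$. By Theorem 8(c), the selection equals it for large $\rho$. Consider the set of $\rho>\rho^*$ at which the selection equals $(\hat x,\hat x)$. It is relatively closed in $(\rho^*,\infty)$. It is also open, because $P_+>r$ near $(\rho,\hat x)$. Hence it is the whole interval, and by continuity the selection equals $(\hat x,\hat x)$ at $\rho^*$. For slightly smaller $\rho$, it would give a solution of (23), a contradiction.

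For the last assertion, identify the simplex in $\mathbf R^2$ with $[0,\sqrt2]$, with reference point $0$. Choose $\rho^*\in(\kappa,1)$, put $\alpha:=1/\rho^*$, and give both players the nominal cost

$$
\tfrac12(x-1)^2-\alpha xy.\tag{24}
$$

The best response is $\min\{\sqrt2,(\alpha y+\alpha(\rho^*-\rho))_+\}$. Hence (23) holds with $\hat x=0$ and $L=\alpha>1$. Equilibria near $(0,0)$ are anchored, and the same argument applies. □

*Remark 14.* For game (24) with any $\alpha>1$, the robust equilibria solve an affine variational inequality with matrix $\left[\begin{smallmatrix}1&-\alpha\\-\alpha&1\end{smallmatrix}\right]$, whatever the radius. This is not a $P_0$-matrix, yet Theorem 8 applies for all $\rho>1$. If $1<\rho<\sqrt2$ and $\alpha$ is large, then $(\sqrt2,\sqrt2)$ is a second equilibrium, which is not anchored. Thus the additional conditions in Theorem 8(c) cannot simply be dropped.

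*Remark 15.* The shape of the uncertainty sets matters. Replace them by $\ell_1$-balls of radius $\rho$, let $S_i=[-1,1]^2$, and use the nominal cost

$$
\tfrac12\|x-(1,0)\|^2+\alpha x_1y_1-x_2y_2,\qquad\alpha:=1/(2\rho).
$$

The origin is safe, $\gamma=1$, and the robust term is $\rho\max\{\alpha|x_1|,|x_2|\}$. Every profile $x=y=(1/(2+2\alpha),s)$ with $|s|<\alpha/(2+2\alpha)$ is an equilibrium. Hence no multiple of $\gamma$ guarantees uniqueness for these sets.

### 5.2. Computational Threshold

We use the following form of the theorem of Chen et al. [13].

**Lemma 16** (see [13]). *Given a rational matrix $M\in[0,1]^{N\times N}$ and a positive integer $L$ in unary, it is PPAD-hard to find a probability vector $x$ such that*

$$
\langle x,Mx\rangle\le\min_l(Mx)_l+16/L.\tag{25}
$$

The statement in [13] concerns approximate Nash equilibria of bimatrix games at inverse-polynomial accuracy. Lemma 16 follows by the usual symmetrization. For payoff matrices $A,B$ with entries in $[1,2]$, take $M=\hat e\hat e^\top-\frac12\left[\begin{smallmatrix}O&A\\B^\top&O\end{smallmatrix}\right]$. If $L\ge128$, both blocks of any solution of (25) have mass at least $1/8$, and their normalizations form an $O(1/L)$-equilibrium.

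**Theorem 17.** *Fix $\kappa>0$. Consider mixed-strategy games with rational data, given safe pure strategies as the reference profile, $\gamma\le1$, and $\rho\ge\kappa\gamma$.*

(a) *If $\kappa>1$, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

(b) *If $\kappa<1$, computing an $\varepsilon$-equilibrium is PPAD-hard, even when $A_{11}=A_{22}=I$ and $1/\varepsilon$ is polynomially bounded.*

*Proof.* Both simplices are conic at their reference strategies, so $R_i=\gamma_i$. Part (a) follows from Corollary 11 with any fixed rational $\lambda\in[1/\kappa,1)$.

For (b), we reduce from Lemma 16. Player 2 will copy Player 1 on a small scale, in the manner of an imitation game [14].

Both players have pure strategies $e_0,\dots,e_{N+1}$ and reference strategy $e_0$. Write $\xi=x^1-e_0$ and $\eta=x^2-e_0$, and put

$$
\xi^\circ:=(\xi_1,\dots,\xi_N),\qquad t(\xi):=\xi_1+\dots+\xi_N,\qquad g:=e_{N+1}-e_0,\qquad c:=g/4.
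$$

Define $\eta^\circ$ in the same way. With $\gamma:=\|c\|=\sqrt2/4$, fix rational constants $\rho\in[\kappa\gamma,\gamma)$ and $\sigma\in(0,(\gamma-\rho)/8]$. Set $C:=LN/\sigma$ and $\varepsilon:=1/(2C^2)$. The nominal costs are

$$
\begin{aligned}
f_1&:=\tfrac12\|\xi\|^2-C^2t(\xi)\langle g,\eta\rangle+\frac L\sigma\langle\xi^\circ,M\eta^\circ\rangle,\\
f_2&:=\tfrac12\|\eta-c\|^2-\sigma\langle\xi,\eta\rangle .
\end{aligned}\tag{26}
$$

By Remark 12, $e_0$ is safe for both players, $\gamma_1=0$, and $\gamma_2=\gamma$. Let $(\xi,\eta)$ be an $\varepsilon$-equilibrium.

We first consider Player 2, whose robust cost is $\frac12\|\eta-c-\sigma\xi\|^2+\sigma\rho\|\eta\|$ up to terms free of $\eta$. Since $\|c+\sigma\xi\|\ge\gamma/2$, its minimizer over $V_2$ is

$$
\eta^*=\theta(c+\sigma\xi),\qquad\theta:=1-\frac{\sigma\rho}{\|c+\sigma\xi\|}\in[1-2\sigma,1].
$$

The point $e_0+\eta^*$ lies in the simplex, so it is the best response. Strong convexity gives $\|\eta-\eta^*\|\le\sqrt{2\varepsilon}=1/C\le\sigma$. Also, $\|\eta^*-c\|\le2\sigma\gamma+\sqrt2\sigma\le3\sigma$. Therefore

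$$
\|\eta^\circ-\theta\sigma\xi^\circ\|\le\frac1C,\qquad
\Gamma:=\langle g,\eta\rangle-\sqrt2\rho\ge\sqrt2(\gamma-4\sigma-\rho)\ge4\sigma.\tag{27}
$$

Next, let $\zeta$ be any centered strategy of Player 1. Its robust term is $\rho\|-C^2t(\zeta)g+v\|$, where

$$
v:=\frac L\sigma\,\Pi_2(0,M^\top\zeta^\circ,0).
$$

We have $v\perp g$ and $\|v\|\le(L/\sigma)\|M^\top\zeta^\circ\|\le Ct(\zeta)$. Hence the robust term differs from $\sqrt2\rho C^2t(\zeta)$ by at most $1$. Using (27) and $\|\zeta\|^2/2\le1$, we find that the robust cost of $\zeta$ differs by at most $3$ from

$$
-C^2\Gamma\,t(\zeta)+L\theta\langle\zeta^\circ,M\xi^\circ\rangle.
$$

Compare $\zeta=\xi$ with $\zeta=e_l-e_0$ for $1\le l\le N$. With $t:=t(\xi)\in[0,1]$, this yields

$$
C^2\Gamma(1-t)+L\theta\big(\langle\xi^\circ,M\xi^\circ\rangle-(M\xi^\circ)_l\big)\le7.\tag{28}
$$

Since $\theta\ge1/2$, the difference in large parentheses is at most $14/L$. It is also at least $-1$, so

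$$
1-t\le\frac{7+L}{4\sigma C^2}\le\frac1L.
$$

Add $1-t$ to the first coordinate of $\xi^\circ$, and call the resulting probability vector $x$. Then $Mx\ge M\xi^\circ$ componentwise, and

$$
\langle x,Mx\rangle\le\langle\xi^\circ,M\xi^\circ\rangle+1-t^2\le\langle\xi^\circ,M\xi^\circ\rangle+2/L.
$$

Thus $x$ satisfies (25). The construction takes polynomial time, and $1/\varepsilon=O(L^2N^2)$. □

## 6. Conclusion

We have shown that Euclidean strategy uncertainty, once it is large enough, makes the best responses of game (1) contractive in the Thompson metric around a reference profile. When both players have safe strategies, this gives a locally Lipschitzian branch of equilibria for all $\rho>2\gamma/\sqrt3$, and no smaller constant guarantees a continuous branch. For mixed-strategy games with safe pure strategies and $\gamma\le1$, the constant is $1$, and it is also the threshold between polynomial-time solvability and PPAD-hardness. We have not determined the complexity at $\rho=\gamma$, the complexity for $\gamma<\rho\le2\gamma/\sqrt3$ when the strategy sets are not conic, or the best coefficient of $\beta$ in Corollary 9.
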